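# The Exact Worst-Case Mean Squared Error of Estimators with Bagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mean Squared Error (MSE) of an estimator bagged $N$ times has the form $F/N+G$, but this formula does not say how much bagging gains. We determine the gain that is guaranteed without any assumption on the distribution or on the estimator, other than boundedness. Suppose that a bag contains on average a fraction $\rho\ge 1/2$ of the $n$ observations, which covers half-sampling and Breiman's bootstrap. If an estimator with values in $[0,1]$ has mean $q\ge1/2$ on one bag, its infinitely bagged version has variance at most $q^{2-\rho}-q^2$, up to a uniform error $O(\sqrt{\log n/n})$. The bound is attained, and it gives the worst-case MSE for every $N$. It follows from an analogue on Poisson space of Borell's Gaussian noise stability theorem: at every correlation $\rho\geq1/2$, void events and their complements are the most stable events.

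## 1 Introduction

Bagging [1] averages an estimator over $N$ resamples of size $m$. Mihelich, Dognin, Shu and Blot [2] showed that the resulting MSE is $F/N+G$. For the sample variance they computed both terms and obtained a criterion for bagging to help, together with a minimal value of $N$. Other smooth statistics are studied in [3, 4], where the effect of bagging is of second order.

The large effects occur for discontinuous estimators, such as the vote of a tree. Bühlmann and Yu [5] computed them for thresholds of asymptotically Gaussian statistics, where bagging can divide the variance by three. For a general estimator, Hoeffding's inequality [6] says that at most a fraction $\rho$ of the variance survives. The recent works [7, 8] refine this through the Hoeffding decomposition of the estimator, and [9, 10] give assumption-free bounds on algorithmic stability. These results do not determine the worst-case MSE of a bounded estimator. The obstacle is that Hoeffding's bound is attained by additive statistics, whereas the variance on one bag is largest for $\{0,1\}$-valued ones.

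This paper makes three contributions.

- We find the asymptotically exact worst-case MSE of a bagged bounded estimator, for every bias, every $N$ and every $\rho\ge1/2$, with or without replacement. This yields a sharp distribution-free criterion for bagging to improve a hard decision.
- We prove the underlying noise stability theorem on Poisson space for every real $\rho\in[1/2,1]$.
- We prove a rigidity theorem in a range containing both standard schemes. In the Poisson model, a nearly worst decision must be close to a test for the presence of a rare observation.

The Gaussian counterpart of our inequality is Borell's theorem [11], which underlies the Majority is Stablest theorem [12]. Noise sensitivity on Poisson space is studied in [13]. At the isolated values $\rho=1-1/k$ with $k$ an integer, our question reduces to the dense case of the Kleitman–West problem. That problem was solved for $k=2$ by Ahlswede and Katona [14], studied in continuous form by Harper [15], and recently solved asymptotically for each fixed $k$ by Zeng [16]. We claim no novelty for the inequality at these values. They miss the bootstrap value $1-1/e$, and convex interpolation between them is not sharp. To fill the gaps we use the product test of quantum information [17, 18].

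Section 2 states the results on bagging and Section 3 those on Poisson space. All proofs are in the supplementary material.

## 2 Bagged Estimators: The Guaranteed Gain

### 2.1 Notations, Definitions

Let $L=(X_1,\dots,X_n)$, $n\geq2$, be an i.i.d. sample in a standard Borel space. A bag is $L_U=(X_{U(1)},\dots,X_{U(m)})$, where $U:\{1,\dots,m\}\to\{1,\dots,n\}$ is either a uniform random map or a uniform random injection. Given an estimator $\hat\theta$ of a number $\theta$ and independent copies $U^1,\dots,U^N$ of $U$, put
$$\tilde\theta=\frac1N\sum_{i=1}^N\hat\theta(L_{U^i}).$$
The *coverage* $\rho$ is the expected fraction of the indices that appear in a bag. It equals $1-(1-1/n)^m$ with replacement and $m/n$ without. For $q\in[0,1]$ write
$$\bar q=\max(q,1-q),\qquad v_\rho(q)=\bar q^{\,2-\rho}-\bar q^{\,2},\qquad b_\rho(q)=\bar q-\bar q^{\,2-\rho}.$$
Thus $v_\rho(q)+b_\rho(q)=q(1-q)$.

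### 2.2 Worst-Case MSE of Estimators with Bagging

**Theorem 2.1.** *Let $\rho\ge1/2$ and $\delta_n=C\sqrt{\log n/n}$, where $C$ is a suitable absolute constant.*

1. *For every distribution, every $N\geq 1$ and every $[0,1]$-valued estimator with $\mathbb E\hat\theta(L_U)=q$,*
$$\mathrm{MSE}(\tilde\theta)\le (q-\theta)^2+v_\rho(q)+\frac{b_\rho(q)}N+\delta_n .$$
2. *For every atomless distribution and every $q$, there is an estimator with $\mathbb E\hat\theta(L_U)=q$ that satisfies the reverse inequality for all $N$, with $-\delta_n$ in place of $\delta_n$. For $q\ge1/2$ it is the indicator that the bag avoids a fixed set. For $q<1/2$ it is the complementary indicator.*

**Remark 2.1.** The maximum of $v_\rho$ over $q$ is $\frac\rho2(1-\frac\rho2)^{2/\rho-1}$. The table gives the limits as $n,N\to\infty$. Its last three rows show the fraction of the single-bag variance that survives, for a $\{0,1\}$-valued estimator with $q=1/2$.

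| | Half-sampling | Bootstrap, $m=n$ |
|---|---|---|
| Largest possible variance | $27/256$ | $0.139$ |
| Hoeffding's bound, $\rho$ | $0.500$ | $0.632$ |
| True worst case, $2^\rho-1$ | $0.414$ | $0.550$ |
| Threshold of a Gaussian mean | $1/3$ | $1/3$ |

### 2.3 Bagging for Hard Decisions

If $\hat\theta$ is $\{0,1\}$-valued, its MSE on one bag is $(q-\theta)^2+q(1-q)$. Let $\Gamma$ be this MSE minus the MSE of the estimator used on the full sample, so that $\Gamma$ is the cost of resampling. Theorem 2.1 gives the following.

**Corollary 2.2.** *For $\rho\ge1/2$ and every $\{0,1\}$-valued estimator,*
$$\mathrm{MSE}(\tilde\theta)-\mathrm{MSE}(\hat\theta(L))\le \Gamma-\Big(1-\frac1N\Big)b_\rho(q)+\delta_n,$$
*and this is attained within $2\delta_n$ for every $q$.*

For fixed $\Gamma\geq0$, $\rho$, $q$, $N$ and large $n$, bagging therefore helps whenever
$$\Gamma<b_\rho(q)\qquad\text{and}\qquad N>\frac{b_\rho(q)}{b_\rho(q)-\Gamma}.$$
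Since $\delta_n$ is uniform, the corollary can be applied to the vote of a classifier at each input and then integrated. This bounds the Brier score of the ensemble.

## 3 Noise Stability on Poisson Space

### 3.1 Void Events Are the Most Stable

Let $\nu$ be a finite measure on a standard Borel space. Take independent Poisson processes $\eta_0,\eta_1,\eta_1'$ with intensities $\rho\nu,(1-\rho)\nu,(1-\rho)\nu$. We call $\eta=\eta_0+\eta_1$ and $\eta'=\eta_0+\eta_1'$ a *$\rho$-correlated pair*. It models two bags drawn from the same sample.

**Theorem 3.1.** *Let $\rho\in[1/2,1]$. Every measurable $[0,1]$-valued function $h$ with $\mathbb Eh(\eta)=q$ satisfies*
$$\mathrm{Cov}(h(\eta),h(\eta'))\le v_\rho(q).$$
*Equality holds for $h=\mathbf 1\{\eta(B)=0\}$ with $\nu(B)\le\log2$, and for its complement.*

### 3.2 Near-Extremal Decisions

**Theorem 3.2.** *For each $\rho\in[1/2,2/3)$ there is a constant $C_\rho$ with the following property. If $h$ is $\{0,1\}$-valued with mean $q$ and $\mathrm{Cov}(h(\eta),h(\eta'))\ge v_\rho(q)-\delta$, then*
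$$\inf_B\ \min_{h^*\in\{h,1-h\}}\mathbb P\big(h^*(\eta)\ne\mathbf 1\{\eta(B)=0\}\big)\le C_\rho\,\delta .$$

## 4 Conclusion

For the standard resampling schemes, the worst-case MSE of a bagged bounded estimator has a closed form. The worst decisions are those triggered by a single rare observation.

We do not settle the range $\rho<1/2$, where we expect Theorem 3.1 to remain true. The Poisson covariance is a power series in $\rho$ with nonnegative coefficients and no constant term. In that range it is therefore at most $2\rho\,v_{1/2}(q)\le1.2\,v_\rho(q)$.

## References

1. L. Breiman. Bagging predictors. *Machine Learning*, 1996.
2. M. Mihelich, C. Dognin, Y. Shu, M. Blot. A characterization of mean squared error for estimator with bagging. arXiv:1908.02718.
3. A. Buja, W. Stuetzle. Observations on bagging. *Statistica Sinica*, 2006.
4. J. Friedman, P. Hall. On bagging and nonlinear estimation. *J. Statist. Plann. Inference*, 2007.
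5. P. Bühlmann, B. Yu. Analyzing bagging. *Ann. Statist.*, 2002.
6. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
7. K. Nikoo, L. Zhang, D. Leung. Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.
8. Y. Su, M. Ye, Y. Wang, J. Guo, Y. Liu. Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469.
9. J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
10. R. Barber, R. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428.
11. C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
12. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, 2010.
13. G. Last, G. Peccati, D. Yogeshwaran. Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. arXiv:2101.07180.
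14. R. Ahlswede, G. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.*, 1978.
15. L. Harper. On a problem of Kleitman and West. *Discrete Math.*, 1991.
16. J. Zeng. Uniform asymptotics for the Kleitman–West problem. arXiv:2611.05162.
17. A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*, 2013.
18. M. Soleimanifar, J. Wright. Testing matrix product states. arXiv:2201.01824.
19. S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.
20. D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 1998.

---

# Supplementary Material

## A Proof of Theorem 2.1

We use Theorem 3.1, which is proved in Section B. Put $Z=\mathbb E_U\hat\theta(L_U)$. Conditioning on $L$, as in [2], gives
$$\mathrm{MSE}(\tilde\theta)=(q-\theta)^2+\frac1N\mathrm{Var}\,\hat\theta(L_U)+\Big(1-\frac1N\Big)\mathrm{Var}\,Z .$$
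We have $\mathrm{Var}\,\hat\theta(L_U)\le q(1-q)$, with equality for indicators. It remains to compare $\mathrm{Var}\,Z$ with $v_\rho(q)$, which is Lipschitz in $(\rho,q)$. We may assume that $n$ is large.

Let $R$ be the size of the range of $U$, and let $t=\sqrt{n\log n}$. The occupancy indicators are negatively associated [20]. Hence $\mathrm{Var}\,R\le n/4$ and $\mathbb P(R>\rho n+t)\le n^{-2}$.

**Upper bound.** Put $m_0=\lfloor\rho n+t\rfloor$. If $m_0+t>n-t$, then $\rho>1-3t/n$, and the bound $\mathrm{Var}\,Z\le q(1-q)=v_1(q)$ suffices.

Otherwise define the symmetric kernels
$$h_d(x_1,\dots,x_d)=\mathbb E\big[\hat\theta(x_{U(1)},\dots,x_{U(m)})\mid \mathrm{range}\,U=\{1,\dots,d\}\big].$$
On a sample of size $j\ge m_0$, let $Z_j=\sum_{d\le m_0}\mathbb P(R=d)\,\mathcal U_j(h_d)$, where $\mathcal U_j(h_d)$ is the average of $h_d$ over all $d$-subsets. Put $Z_j=0$ for $j<m_0$. Then $|Z-Z_n(L)|\le n^{-2}$. For $m_0\le j\le j'$, the average of $Z_j$ over the $j$-subsets of a $j'$-sample is $Z_{j'}$. In particular, $\mathbb EZ_j^2$ is nonincreasing for $j\geq m_0$.

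Let $\xi$ be an i.i.d. sample of Poisson size with mean $n-t$. Let $\eta,\eta'$ be conditionally independent thinnings of $\xi$ with retention probability $\rho'=(m_0+t)/(n-t)$. They form a $\rho'$-correlated pair, and $\rho\le\rho'\le\rho+O(t/n)$. By Poisson tail bounds, each of the events $|\eta|<m_0$ and $|\xi|>n$ has probability at most $n^{-1/2}$.

The function $h(\eta)=Z_{|\eta|}(\eta)$ has mean $q+O(n^{-1/2})$, and
$$\mathbb E[h(\eta)\mid\xi]=\mathbb P(|\eta|\ge m_0\mid\xi)\,Z_{|\xi|}(\xi).$$
Therefore $\mathbb Eh(\eta)h(\eta')\ge\mathbb EZ^2-O(n^{-1/2})$. Theorem 3.1 now gives $\mathrm{Var}\,Z\le v_\rho(q)+O(t/n)$.

**Lower bound.** By complementation, assume $q\ge1/2$. Choose $r$ with $\mathbb Er^R=q$, and let $\hat\theta$ be the indicator that the bag avoids a set of probability $1-r$. The concentration of $R$ gives first $\log(1/r)=O(1/n)$, and then $r^{\rho n}=q+O(n^{-1/2})$. Two bags together contain $\rho(2-\rho)n$ indices on average. By Jensen's inequality,
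$$\mathbb EZ^2\ge r^{\rho(2-\rho)n}=q^{2-\rho}+O(n^{-1/2}).\qquad\square$$

## B Proof of Theorem 3.1

The equality cases follow from $\mathbb P(\eta(B)=\eta'(B)=0)=e^{-(2-\rho)\nu(B)}$. The case $\rho=1$ is trivial.

Call $f$ *balanced* if it is $\{-1,1\}$-valued with mean zero. For such $f$, let $g(\tau)=\mathbb Ef(\eta)f(\eta')$ for a $\tau$-correlated pair. Since $\nu$ is finite, Poisson laws with intensity $\tau\nu$ are continuous in $\tau$ in total variation. In particular, $g$ is continuous.

**Lemma B.1.** *For a fixed $\rho<1$, the theorem follows if $g(\rho)\le2^\rho-1$ for every $\nu$ and every balanced $f$.*

*Proof.* Add an independent Poisson process of rate $\Lambda$ on $[0,1]$, and let $Y$ be the sum of its points modulo $1$. When both resampled parts of this process are nonempty, the two copies of $Y$ are independent and uniform. As $\Lambda\to\infty$, the mean and covariance of $\mathbf 1\{Y<h(\eta)\}$ therefore tend to those of $h$. So we may take $h$ to be an indicator, and $q\ge1/2$ by complementation.

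Now add a new atom $*$ of mass $\log(2q)$ to $\nu$, and put $h^+=h\,\mathbf 1\{\eta(\{*\})=0\}$. Then $f=2h^+-1$ is balanced, and
$$1+g(\rho)=4(2q)^{\rho-2}\,\mathbb Eh(\eta)h(\eta').\tag{1}$$
Thus $g(\rho)\le2^\rho-1$ is equivalent to $\mathbb Eh(\eta)h(\eta')\le q^{2-\rho}$. $\square$

From now on $f$ is balanced, and
$$h=\frac{1+f}2,\qquad \Psi=\sqrt2\,h,\qquad D=\sqrt2-1-g(1/2).$$

### B.1 Correlation One Half

Write $\eta=x+y$, where $x,y$ are independent with intensity $\nu/2$. We regard $f$ and $\Psi$ as symmetric kernels in $(x,y)$, hence as operators of Hilbert–Schmidt norm $1$. The first assertion below is the balanced case of the Ahlswede–Katona bound [14].

**Lemma B.2.** *We have $D\ge0$. If $D<0.0011$, then, after possibly replacing $f$ by $-f$, we have $\operatorname{tr}\Psi^4\ge1-4.86D$.*

*Proof.* Put $V=g(1/2)=\|f1\|^2$, and assume $V>0$. Any $a,b,c,d\in\{-1,1\}$ satisfy $(ad-bc)^2\le(a-b-c+d)^2$. Apply this to $f(x,y),f(x,y'),f(x',y),f(x',y')$ and take expectations:
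$$\tfrac12(1-\operatorname{tr}f^4)\le1-2V.\tag{2}$$
By Cauchy–Binet, the left side is the sum of the squared $2\times2$ minors of the matrix $(f_{ij})$ of $f$ in any orthonormal basis.

Choose a basis that starts with $e_0=1$ and $e_1=f1/\sqrt V$. The only nonzero entries in row or column $0$ are $f_{01}=f_{10}=\sqrt V$. Hence $\sum_{i,j\ge1}f_{ij}^2=1-2V$. Put $\gamma=f_{11}$. Then $\gamma V=\langle1,f^31\rangle$, and we choose the sign of $f$ so that $\gamma\ge0$. Keep the following minors:

- rows $\{0,1\}$ and columns $\{0,1\}$;
- rows $\{0,i\}$ and columns $\{1,j\}$, for $i\ge1$ and $j\ge2$;
- rows $\{1,i\}$ and columns $\{0,1\}$, for $i\ge2$.

Their squares sum to $V^2+V(1-2V-\gamma^2)$. So
$$\Delta:=1-2V-V^2\ge V(1-2V-\gamma^2)\ge0.$$
This proves $D\ge0$. It also gives $V(V^2-\gamma^2)\le(1-V)\Delta$.

Let $J$ be the projection on constants. Expanding $(J+f)^4$ and using (2),
$$\operatorname{tr}\Psi^4=\tfrac14\big(\operatorname{tr}f^4+4\gamma V+4V+1\big)\ge V(2+\gamma)\ge1-\Delta\Big(1+\frac{1-V}{V+\gamma}\Big).$$
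If $D<0.0011$, then $V>0.4131$, $\Delta\le2\sqrt2D<0.00312$ and $\gamma>0.4076$. The claim follows. $\square$

### B.2 From $1-1/k$ to $1-1/(k+1)$, for Real $k$

**Lemma B.3.** *Let $0<x\le1/2$ and $A(y)=2^{-x}(1+y)^{1+x}-y$. Let $u,u'$ be i.i.d. centered variables in $[-1,1]$, and put $\sigma=\frac12\mathbb E|u-u'|$. If $\sigma\le1-2^{-x/(1+x)}$, then*
$$\mathbb EA(|u|)\le\Phi(\sigma):=(2(1-\sigma))^{-x}.$$

*Proof.* We may assume $s=\mathbb P(u\ge0)\in[1/2,1)$. Put $s'=1-s$, $\mu=\mathbb Eu_+$ and $z=s'-\mu\ge0$. Given $u\ge0$, the variable $|u|$ has mean $a=\mu/s$ and some variance $w$. Given $u<0$, it has mean $a'=\mu/s'$ and some variance $w'$. Since $|u-u'|\ge(u-u')^2$ when both variables are on the same side,
$$\sigma\ge\mu+s^2w+s'^2w'.\tag{3}$$

On $[0,1]$ we have $c\alpha\le A''/2\le c\beta$, where $c=x2^{-x}$, $\alpha=(1+x)2^{x-2}$ and $\beta=(1+x)/2$. Use Taylor's bound on $\{u\ge0\}$. On $\{u<0\}$ use $A(y)\le(1-y)A(0)+y-c\alpha y(1-y)$. This gives
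$$\mathbb EA(|u|)\le sA(a)+zA(0)+\mu+c\beta sw-c\alpha s'\big(a'(1-a')-w'\big).$$
Taylor's bound at $\mu/(1-\mu)$ gives
$$sA(a)+zA(0)+\mu\le\Phi(\mu)+\frac{c\beta\mu^2z}{s(1-\mu)}.$$
The function $\Phi$ is convex and $\Phi'(\mu)\ge c/(1-\mu)$. With (3), we obtain
$$\frac{\mathbb EA(|u|)-\Phi(\sigma)}c\le\frac{\beta\mu^2z}{s(1-\mu)}+\Big(\beta-\frac s{1-\mu}\Big)sw-\Big[\alpha s'\big(a'(1-a')-w'\big)+s'^2w'\Big].$$
We bound the three terms in turn.

- Since $\mu\le\sigma$ and $s\ge1/2$, the first is at most $(1+x)(2^{x/(1+x)}-1)\mu z\le3(2^{1/3}-1)x\mu z\le0.78\,x\mu z$.
- Since $z/(1-\mu)\le1/2$, we have $\beta-\frac{s}{1-\mu}=\frac z{1-\mu}-\frac{1-x}2\le\frac{xz}{1-\mu}$. Also $sw\le sa(1-a)\le\mu(1-\mu)$. So the second is at most $x\mu z$.
- Since $s'\le1/2$ and $w'\le a'(1-a')$, the bracket is at least $\min(1,2\alpha)s'^2a'(1-a')=\min(1,2\alpha)\mu z$.

Finally, $1.78x\le\min\big(1,(1+1.69x)/2\big)\le\min(1,2\alpha)$. $\square$

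**Lemma B.4.** *Let $k\ge2$ be real. If Theorem 3.1 holds at $1-1/k$, it holds at $1-1/(k+1)$.*

*Proof.* Let $p$ be the probability that $f(\eta)=f(\eta')$ at correlation $1-1/(k+1)$. By Lemma B.1, we must show that $p^{k+1}\le1/2$. Suppose not.

Write $\eta=\xi+\zeta$ with intensities $\nu/(k+1)$ and $k\nu/(k+1)$. Put $u=\mathbb E[f\mid\xi]$ and $x=1/k$. The correlated pair can be produced in two ways.

- Resample $\xi$. Jensen's inequality gives $1-p\ge\sigma$, so Lemma B.3 applies.
- Keep $\xi$ and resample a fraction $1/k$ of $\zeta$. The hypothesis, applied given $\xi$, gives $p\le\mathbb E\big[1-2b_{1-x}(\frac{1+u}2)\big]=\mathbb EA(|u|)$.

Hence $p\le\Phi(\sigma)\le(2p)^{-1/k}$, a contradiction. $\square$

The theorem therefore holds at $1/2$ and $2/3$. It remains to fill the interval between these values.

### B.3 Structure When $D$ Is Small

Write $\eta$ as a sum of $M$ i.i.d. *pieces* with intensity $\nu/M$ and law $P$. Then $\Psi$ is a symmetric unit vector in $L^2(P^{\otimes M})$. Let $\omega$ be the supremum of $|\langle\Psi,\phi_1\otimes\dots\otimes\phi_M\rangle|^2$ over unit vectors $\phi_i$. For $S\subseteq\{1,\dots,M\}$, let $\Psi_S$ be the operator with kernel $\Psi(x_S,x_{S^c})$. We use two published results.

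- **Product test** [18, Theorem 8]. The average of $\operatorname{tr}\big((\Psi_S\Psi_S^*)^2\big)$ over all $S$ is at most $1-\omega+\omega^2$ if $\omega\ge1/2$, and at most $(2+\omega^2)/3$ otherwise. This average is the acceptance probability of the test. The statement passes from finite dimensions to $L^2$ by approximation.
- **Banach's theorem** [19]. For symmetric $\Psi$, the supremum $\omega$ is unchanged if we require $\phi_1=\dots=\phi_M$.

Let $Q$ be the probability measure with density $2h$. We attach an independent uniform mark to each piece; $h$ ignores the marks.

**Lemma B.5.** *Let $D<D_1\le0.0011$ and $\epsilon=4.9D_1$, and choose the sign of $f$ as in Lemma B.2. For all large $M$ the following hold.*

1. *There is a set $B$ of unmarked pieces with $\mathbb P(h\ne\mathbf 1_{B^M})\le15\epsilon$.*
2. *There is a set $B_0$ of marked pieces with $P(B_0)^M=1/2$ such that the number $K$ of pieces outside $B_0$ satisfies*
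$$Q(1\le K\le3)\le12\epsilon_1+5.3\epsilon,\qquad Q(K\ge4)\le\epsilon_2+0.04\epsilon,$$
*for some $\epsilon_1,\epsilon_2\geq0$ with $\epsilon_1+\epsilon_2\le\epsilon$.*

*Proof.* Note that $\epsilon<0.0054$.

*Step 1: a nearby product function.* For a uniform $S$, the ratio $|S|/M$ tends to $1/2$ in probability. By continuity in total variation, the average in the product test tends to $\operatorname{tr}\Psi^4>1-4.86D_1$. Hence $\omega\geq1/2$ and $\omega(1-\omega)<4.86D_1$, which gives $1-\omega<\epsilon$.

Since $\Psi\ge0$, there is a unit vector $\phi\ge0$ such that $\psi=\phi^{\otimes M}$ and $a=\langle\Psi,\psi\rangle$ satisfy $a^2\ge1-\epsilon$. In particular,
$$\|\psi-a\Psi\|^2=\|\Psi-a\psi\|^2\le\epsilon.\tag{4}$$

*Step 2: rounding $\phi$ to an indicator.* Put $\kappa(u)=u^2/(1+u^2)$ and $w(u)=\min(1,(1-e^{-u})^2)$. Then
$$\tfrac34\kappa\le w\le3.09\,\kappa.\tag{5}$$
The left inequality is clear for $u\le0$. For $u>0$, use $\coth^2y\le1+y^{-2}$ and Cauchy–Schwarz:
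$$(1-e^{-u})^{-2}\le\Big(\tfrac12+\sqrt{\tfrac14+u^{-2}}\Big)^2\le\tfrac43(1+u^{-2}).$$
For the right inequality, $w\le2\kappa$ on $u>0$, while on $u<0$ the ratio $w/\kappa$ is largest at $-\log2$.

Let $\pi=\phi^2P$, and let $Y_1,\dots,Y_M$ be i.i.d. copies of $\log\phi$ under $\pi$. The function $a\Psi$ takes only the values $0$ and $a\sqrt2$. So (4) and (5) give
$$\mathbb E\,\kappa\Big(\sum_iY_i-\log(a\sqrt2)\Big)\le\tfrac43\epsilon .$$

We now use characteristic functions, as in Esseen's concentration inequality. Let $T$ have density $e^{-|t|}/2$, so that $1-\kappa(u)=\mathbb E\cos(Tu)$. Define
$$H(t)=\tfrac M2\,\mathbb E\big[1-\cos\big(t(Y_1-Y_2)\big)\big],\qquad W=\mathbb EH(T)=\tfrac M2\,\mathbb E\kappa(Y_1-Y_2).$$
Since $|\mathbb Ee^{itY_1}|^M\le e^{-H(t)}$, we get $\mathbb E[1-e^{-H(T)}]\le\frac43\epsilon$. The inequality $1-\cos(tu)\le(2+t^2/2)\kappa(u)$ gives $\mathbb EH(T)^2\le14W^2$. Therefore
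$$sW-7s^2W^2\le\mathbb E[1-e^{-sH(T)}]\le\tfrac43\epsilon<0.0072\qquad(0\le s\le1).$$
This excludes $sW=0.008$, so $W<0.008$. Taking $s=1$ then gives $W\le1.413\epsilon$.

Let $y_0$ minimize $\mathbb E\kappa(Y_1-y_0)$. The minimum $\kappa_0$ is at most $2W/M$, and $\mathbb E\kappa'(Y_1-y_0)=0$. Consider $e^{iTu}$ as a vector in $L^2$ of the law of $T$. Its coordinates along the orthonormal vectors $1$ and $iT/\sqrt2$ are $1-\kappa(u)$ and $\kappa'(u)/\sqrt2$. The remainder has squared norm $5\kappa^2-6\kappa^3+2\kappa^4\le5\kappa^2$. Averaging over $u=Y_1-y_0$ gives
$$1-2W/M\le(1-\kappa_0)^2+5\kappa_0^2 .$$
Thus $M\kappa_0\le W+O(1/M)$. Put $B=\{\phi>e^{y_0}/2\}$. By (5), for large $M$,
$$\|\phi-e^{y_0}\mathbf 1_B\|^2=\mathbb Ew(Y_1-y_0)\le4.4\epsilon/M.\tag{6}$$

Let $c\mathbf 1_{B^M}$ be the orthogonal projection of $\psi$ on $\mathbf 1_{B^M}$, and put $q_1=P(B)^M$. From (6),
$$\|\psi-c\mathbf 1_{B^M}\|^2\le4.4\epsilon,\qquad c^2q_1\ge1-4.4\epsilon,\qquad M\pi(B^c)\le4.4\epsilon.\tag{7}$$
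The squared sine of the angle between $h$ and $\mathbf 1_{B^M}$ is thus at most $(1+\sqrt{4.4})^2\epsilon\le9.6\epsilon$. So $I=\mathbb E[h\mathbf 1_{B^M}]$ satisfies $I^2\ge(1-9.6\epsilon)q_1/2$. Since $I\le\min(q_1,1/2)$, it follows that $I\ge(1-9.6\epsilon)\max(q_1,1/2)$. This proves item 1 and shows that $2q_1\le(1-9.6\epsilon)^{-1}$.

*Step 3: balancing.* If $q_1\le1/2$, use the marks to choose $B_0\supseteq B$ with $P(B_0)^M=1/2$. Otherwise put $B_0=B\cap\{\text{mark}\le(2q_1)^{-1/M}\}$. In both cases $M\pi(B_0^c)\le14.6\epsilon$. Hence
$$\|\psi\mathbf 1_{K\ge4}\|^2\le(14.6\epsilon)^4/24\le0.0003\epsilon .$$
Let $\epsilon_1$ and $\epsilon_2$ be the squared norms of $\Psi-a\psi$ on $\{K\le3\}$ and on $\{K\ge4\}$. Then
$$Q(K\ge4)\le\big(\sqrt{\epsilon_2}+\sqrt{0.0003\epsilon}\big)^2\le\epsilon_2+0.04\epsilon .$$
By (7), the squared norm of $\Psi-ac\mathbf 1_{B^M}$ on $\{K\le3\}$ is at most
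$$E:=\big(\sqrt{\epsilon_1}+\sqrt{4.4\epsilon}\big)^2\le11\epsilon_1+4.84\epsilon .$$

If $q_1\le1/2$, then $\mathbf 1_{B^M}$ vanishes on $\{K\ge1\}$, so $Q(1\le K\le3)\le E$.

Otherwise $a^2c^2\,\mathbb P(K=0,h=0)\le E$, and $a^2c^2\ge2(1-15\epsilon)$. The events $\{K=0\}$ and $\{h=1\}$ both have probability $1/2$. Therefore $Q(K\ge1)=2\,\mathbb P(K=0,h=0)\le1.09E$. Item 2 follows in both cases. $\square$

### B.4 The Interval Between $1/2$ and $2/3$

**Lemma B.6.** *Let $\rho=\frac12+\frac\lambda6$ with $0<\lambda<1$. Then $2^\rho-1-g(\rho)\ge\rho(1-\lambda)D/360$.*

*Proof.* Write $[u]$ for the second divided difference of a function $u(\tau)$ at $1/2,\rho,2/3$. For smooth $u$, it equals $u''/2$ at some point of $[1/2,2/3]$. Put $d(\tau)=(2^\tau-1-g(\tau))/\tau$. We know that $d(1/2)=2D$ and $d(2/3)\ge0$. Newton's interpolation formula gives
$$d(\rho)\ge(1-\lambda)\Big(2D-\frac{\lambda[d]}{36}\Big).$$
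It therefore suffices to prove
$$\lambda[d]\le71.9D.\tag{8}$$

On $L^2(P^{\otimes M})$, let $T_\tau$ be the operator that independently keeps each piece with probability $\tau$ and resamples it otherwise. Then $\langle f,T_\tau f\rangle=\mathbb E\,g(\mathrm{Bin}(M,\tau)/M)\to g(\tau)$. The operator $T_\tau$ multiplies the Hoeffding component of order $j$ by $\tau^j$. Since $\tau^{j-1}$ is convex for every integer $j\ge0$, the operator $\mathcal T=[T_\tau/\tau]$ is positive semidefinite.

In particular $[g(\tau)/\tau]\ge0$. With $\ell=\log2$,
$$[d]\le\Big[\frac{2^\tau-1}\tau\Big]\le\sum_{j\ge3}\binom{j-1}2\frac{\ell^j}{j!}\Big(\frac23\Big)^{j-3}<0.079.\tag{9}$$
This proves (8) when $D\ge0.0011$.

Now suppose $D<0.0011$. Apply Lemma B.5 and put $h_0=\mathbf 1\{K=0\}$. With $p=2^{-1/M}$,
$$T_\tau(2h_0)=2\big((1-\tau)p\big)^K\big(\tau+(1-\tau)p\big)^{M-K}=2^\tau(1-\tau)^K+o(1),$$
uniformly in $K$. Thus $\mathcal T(2h_0)=r_K+o(1)$, where $r_j=[2^\tau(1-\tau)^j/\tau]$. By positivity of $\mathcal T$,
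$$\begin{aligned}[d]&=4\langle h_0,\mathcal Th_0\rangle-4\langle h,\mathcal Th\rangle+o(1)\\&\le8\langle h_0-h,\mathcal Th_0\rangle+o(1)=2\,\mathbb E_Q(r_0-r_K)+o(1).\end{aligned}\tag{10}$$

We bound $r_0-r_j$. Put $y=1-\tau\in[1/3,1/2]$, so that $r_0-r_j=[2^\tau(1+y+\dots+y^{j-1})]$. The second derivatives of $2^\tau y$ and $2^\tau(y+y^2)$ are
$$2^\tau(\ell^2y-2\ell)\qquad\text{and}\qquad2^\tau\big(\ell^2(y+y^2)-2\ell(1+2y)+2\big).$$
Both are negative on this interval. Hence
$$r_0-r_j\le[2^\tau]\le2^{2/3}\ell^2/2<0.382\qquad(1\le j\le3).$$

For every integer $j\geq 0$, the function $u=2^\tau y^j/\tau$ satisfies
$$\frac{u''}{u}=\Big(\frac jy+\frac1\tau-\ell\Big)^2-\frac j{y^2}+\frac1{\tau^2}\ge0,$$
so $r_j\ge0$. Since $[1/\tau]=3/\rho$ and $3\lambda/\rho\le4.5$, inequality (9) gives $\lambda(r_0-r_j)\le\lambda r_0<4.6$.

Insert these bounds and Lemma B.5 in (10):
$$\lambda[d]\le2\big(0.382(12\epsilon_1+5.3\epsilon)+4.6(\epsilon_2+0.04\epsilon)\big)+o(1)\le13.62\,\epsilon+o(1).$$
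We have $13.62\,\epsilon\le67D_1$. Letting $M\to\infty$ and then $D_1\downarrow D$ proves (8). $\square$

*Proof of Theorem 3.1.* Lemmas B.1, B.2, B.4 and B.6 prove the theorem at $\rho=1-1/k$ for every real $k\in[2,3]$. Repeated use of Lemma B.4 extends it to every real $k\ge2$. $\square$

## C Proof of Theorem 3.2

First let $q=1/2$ and $f=2h-1$. Then $2^\rho-1-g(\rho)\le4\delta$. Hence $D\le C'_\rho\delta$, by the definition of $D$ if $\rho=1/2$ and by Lemma B.6 otherwise. If $D\ge0.0011$, the conclusion is trivial for large enough $C_\rho$.

If $D<0.0011$, apply item 1 of Lemma B.5 to $h$ or to $1-h$. Since $P(B)^M\geq 1/2-15\epsilon$, the set $B$ contains the empty configuration for large $M$. With probability $1-O(1/M)$, each piece has at most one point. On that event $\mathbf 1_{B^M}=\mathbf 1\{\eta(B')=0\}$, where $B'$ is the set of points whose one-point configuration lies outside $B$. Letting $M\to\infty$ and $D_1\downarrow D$ bounds the infimum in the theorem by $74D$.

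For general $q$, assume $q\ge1/2$ by complementation, and pass to the function $h^+$ of Lemma B.1. By (1), its deficit is at most $\delta$. Apply the balanced case, and condition on $\eta(\{*\})=0$, an event of probability at least $1/2$. This at most doubles the error. The approximating function becomes a void indicator, the complement of one, or a constant. Constants correspond to $B=\varnothing$. $\square$
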